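# For interpolating kernel machines, the worst-case stability is the Kantorovich constant of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the average $\mathrm{CV}_{loo}$ stability of kernel ridgeless regression depends on the condition number of the empirical kernel matrix. At every sample size, the stability of the minimum norm interpolant is at most linear in the condition number. If the condition number is asymptotically at most $c$, the stability is asymptotically at most $\frac{(c+1)^2}{4c}\,\mathbb E y^2$, for every kernel and every distribution with bounded outputs. If a transitive group preserves the kernel and the input distribution, $c$ can be replaced by $\sqrt c$. Both constants are optimal, and no other choice of interpolating solution improves them.

## 1 Introduction

An interpolation problem has two kinds of stability. Numerical stability concerns perturbations of the linear system and is measured by the condition number of the kernel matrix $\mathbf K$. Statistical stability concerns the removal of a training point and determines the expected test error.

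Rangamani, Rosasco and Poggio (2020) connected the two. Their main theorem bounds the $\mathrm{CV}_{loo}$ stability of interpolating solutions and shows that the minimum norm solution minimizes the bound. For a bounded kernel, that bound is at least of order $\mathbb E[\mathrm{cond}(\mathbf K)^3\|\mathbf y\|^2]$, so it grows with the sample size even when $\mathbf K$ is the identity. Later risk bounds (Tsigler and Bartlett, 2020; Barzilai and Shamir, 2023) contain second, third or fourth powers of a condition number, with unspecified constants. We find the exact worst-case dependence.

**Our Contributions:**

- We prove the bound $\frac4n\mathbb E[\mathrm{cond}(\mathbf K)\|\mathbf y\|^2]$ at every sample size $n$. This removes a factor $n\cdot\mathrm{cond}(\mathbf K)^2$ from the bound of Rangamani et al.
- We show that the exact asymptotic worst case is the Kantorovich constant $\Gamma(c)=(c+1)^2/(4c)$. There is no assumption on the features beyond the condition number, and no model for the outputs.
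- Under a transitive symmetry the exact constant is $\Gamma(\sqrt c)$. This remains true when the kernel has a low rank part with large eigenvalues.
- Our lower bounds hold for all interpolating solutions. The minimum norm solution therefore minimizes the asymptotic worst-case stability itself.

**Organization:** Sections 2 and 3 fix notation and recall the leave-one-out identities. Section 4 states and proves the main theorem. Section 5 compares it with earlier work, and Section 6 concludes. Two proofs are in the appendices.

## 2 Statistical Learning and Interpolation

Let $\mu$ be a distribution on $\mathcal X\times\mathbb R$ with $|y|\le M$. The sample $S=(z_1,\dots,z_n)$, $n\ge2$, consists of independent draws $z_i=(x_i,y_i)$, and $S_i$ is $S$ without $z_i$. The loss is $V(f,z)=(y-f(x))^2$ and the risk is $I[f]=\mathbb E_zV(f,z)$.

### 2.1 Kernel Least Squares and the Minimum Norm Solution

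Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel $K$ is measurable and satisfies $\mathbb EK(x,x)<\infty$. Write $\phi=K(x,\cdot)$ and $\phi_j=K(x_j,\cdot)$, so that $f(x)=\langle f,\phi\rangle$. We assume that $\mathbf K=(K(x_i,x_j))_{i,j\le n}$ is almost surely invertible. The minimum norm interpolant is
$$f_S=\sum_j\alpha_j\phi_j,\qquad \alpha=\mathbf K^{-1}\mathbf y,\qquad \|f_S\|^2=\mathbf y^\top\mathbf K^{-1}\mathbf y .$$

A problem is **homogeneous** if a group of measurable bijections acts transitively on $\mathcal X$ and preserves both $K$ and the distribution of $x$. Then $K(x,x)=\kappa$ is constant. The outputs need not have any symmetry. Examples are dot product kernels on the sphere or hypercube and translation invariant kernels on the torus, with uniform inputs.

## 3 Stability and the Leave-One-Out Error

For any choice of interpolating solutions $\hat f$, the average $\mathrm{CV}_{loo}$ stability is
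$$\beta_n(\hat f)=\mathbb E\big[V(\hat f_{S_i},z_i)-V(\hat f_S,z_i)\big]=\mathbb E\,I[\hat f_{S_i}].$$
A bound on stability is therefore also a bound on risk and on excess risk. We write $\beta_n$ for the minimum norm solution.

Let $\mathbf K'$ be the kernel matrix of the first $n-1$ points and $\mathbf k=(K(x_j,x_n))_{j<n}$. For $\zeta\notin[\lambda_{\min}(\mathbf K),\lambda_{\max}(\mathbf K)]$ and $\mathbf t=(\mathbf t',t_n)$, block inversion gives
$$\big((\mathbf K-\zeta)^{-1}\mathbf t\big)_n=\frac{t_n-\mathbf k^\top(\mathbf K'-\zeta)^{-1}\mathbf t'}{d},\qquad d=\mathbf K_{nn}-\zeta-\mathbf k^\top(\mathbf K'-\zeta)^{-1}\mathbf k. \tag{1}$$
In particular $y_i-f_{S_i}(x_i)=\alpha_i/(\mathbf K^{-1})_{ii}$ and $1/(\mathbf K^{-1})_{ii}\le\mathbf K_{ii}$. Hence $\beta_n=\mathbb E\,\mathrm{CV}(S)$, where
$$\mathrm{CV}(S)=\frac1n\sum_i(y_i-f_{S_i}(x_i))^2\le M^2\Big(\frac{\max_i\mathbf K_{ii}}{\lambda_{\min}(\mathbf K)}\Big)^2\le M^2\,\mathrm{cond}(\mathbf K)^2. \tag{2}$$

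**Remark 1 (Fixed data).** The square in (2) is necessary. The matrix $\mathbf K=\mathrm{Id}-(1-1/c)\mathbf 1\mathbf 1^\top/n$ has condition number $c$, and $\mathbf y=\mathbf 1$ gives $\mathrm{CV}(S)\to c^2$. Any smaller power must come from the independence of the sample.

## 4 Sharp $\mathrm{CV}_{loo}$ Stability of Kernel Least Squares

In asymptotic statements $\mathcal X$, $K$ and $\mu$ may depend on $n$, while $M$ and $c\ge1$ are fixed. The condition number is *asymptotically at most $c$* if
$$\mathbb E\big(\mathrm{cond}(\mathbf K)-c\big)_+^2\longrightarrow0. \tag{H}$$

**Theorem 2 (Main Theorem).** *Let $\Gamma(c)=(c+1)^2/(4c)$.*

**(a)** *For every $n\ge2$,*
$$\beta_n\le\frac4n\,\mathbb E\big[\mathrm{cond}(\mathbf K)\|\mathbf y\|^2\big]\le4M^2\,\mathbb E\,\mathrm{cond}(\mathbf K).$$

**(b)** *Under (H),*
$$\beta_n\le\Gamma(c)\,\mathbb Ey^2+o(1).$$

**(c)** *Under (H), homogeneous problems satisfy*
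$$\beta_n\le\Gamma(\sqrt c)\,\inf_{f\in\mathcal H}\Big\{I[f]+\frac\kappa n\|f\|^2\Big\}+o(1)\le\Gamma(\sqrt c)\,\mathbb Ey^2+o(1).$$

**(d)** *Let $c>1$ and $\varepsilon>0$. There is a sequence of problems satisfying (H) on which every choice of interpolating solutions has $\liminf\beta_n(\hat f)\ge(\Gamma(c)-\varepsilon)\,\mathbb Ey^2$. There is a homogeneous sequence satisfying (H) on which every choice has $\liminf\beta_n(\hat f)\ge\Gamma(\sqrt c)\,\mathbb Ey^2$. In both, the kernels are bounded and $\mathbb Ey^2$ is a positive constant.*

Many kernel matrices are badly conditioned only because of a few large eigenvalues, such as the one coming from the constant function. In (c) these can be discarded.

**Corollary 3.** *Let $K=K^\flat+K^\sharp$ be a sum of two kernels that are homogeneous under the same group. Suppose that $K^\sharp$ has rank $k$ with $k\log(k+1)=o(n)$, that $K(x,x)/K^\flat(x,x)$ is bounded, and that the kernel matrix of $K^\flat$ satisfies (H). Then the conclusion of (c) holds for $K$.*

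The corollary is proved in Appendix B.

### 4.1 Key lemmas

Fix $0<a_0\le b_0$. A sequence of problems is **regular with window $[a_0,b_0]$** if for each $n$ there is a measurable family $\mathcal G$ of finite tuples of inputs such that:

- $\mathcal G$ is closed under reordering and deletion of points;
- the kernel matrix of each member of $\mathcal G$ has spectrum in $[a_0,b_0]$;
- $\sup_x\mathbb P\big((x_1,\dots,x_{n-1},x)\notin\mathcal G\big)\to0$.

We write $S\in\mathcal G$ when the inputs of $S$ form a member of $\mathcal G$. For homogeneous problems we take $\mathcal G$ to be all tuples with spectrum in the window. From now on $S'$ denotes the first $n-1$ points of $S$.

**Lemma 4.** *Assume (H) and let $c'>c$. One can multiply each kernel by a constant, and condition $\mu$ on avoiding a set of inputs of probability $o(1/n)$, so that the sequence becomes regular with $b_0/a_0<c'$ and*
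$$\beta_n\le\mathbb E\big[1_{\mathcal G}(S')\,I[f_{S'}]\big]+o(1).$$
*The right side refers to the modified problem. In the homogeneous case no conditioning is needed.*

The proof is in Appendix A. Regularity survives deleting a point, so it suffices to bound
$$\mathcal R=\mathbb E\big[1_{\mathcal G}(S)\,I[f_S]\big]$$
for regular sequences. The next three lemmas concern such sequences. In them $n$ is large, and every $o(1)$ is uniform in $x$. Put $T=n\,\mathbb E[\phi\otimes\phi]$.

**Lemma 5.** *We have $\|T\|=O(1)$. For each fixed real $\zeta\notin[a_0,b_0]$ there is a function $D_\zeta:\mathcal X\to[a_0,b_0]$ such that*
$$A_\zeta=\mathrm{Id}+n\,\mathbb E\Big[\frac{\phi\otimes\phi}{D_\zeta(x)-\zeta}\Big]$$
*is positive and invertible, and*
$$\langle\phi,A_\zeta^{-1}\phi\rangle=D_\zeta(x)+o(1). \tag{3}$$
*If $0<a<a_0$ and $b>b_0$, then $D_a\le D_0\le D_b$. Also $D_0(x)\le K(x,x)$, and each $D_\zeta$ is constant in the homogeneous case. Finally, for any outputs with $\mathbb Ey^2=O(1)$, bounded or not,*
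$$\frac1n\mathbb E\big[1_{\mathcal G}(S)\|f_S\|^2\big]=\min_f\Big\{\frac{\|f\|^2}n+\mathbb E\frac{(y-f(x))^2}{D_0(x)}\Big\}+o(1). \tag{4}$$

Write $\Delta=D_0$, and let $\bar f$ be the minimizer in (4). For a function $w$ on $\mathcal X$, define
$$\ell_x=\frac{A_0^{-1}\phi}{\langle\phi,A_0^{-1}\phi\rangle},\qquad (Bw)(x)=n\,\mathbb E_{x'}\big[w(x')\,\ell_x(x')^2\big].$$
The operator $B$ is linear and preserves order. It measures how an error at $x$ spreads to other points.

**Lemma 6.** *If $w\ge1$ is uniformly bounded and $1+Bw\le w+o(1)$, then*
$$\mathcal R\le\mathbb E\big[w(x)(y-\bar f(x))^2\big]+o(1).$$

To find such a $w$ we use both ends of the spectrum. Fix $0<a<a_0$ and $b>b_0$, and set $L=D_a$ and $U=D_b$. Define the nonnegative functions
$$P=\frac1{L-a}-\frac1\Delta,\qquad R=\frac1{b-U}+\frac1\Delta,\qquad X=\frac1\Delta-\frac1U,\qquad Y=\frac1L-\frac1\Delta .$$
For $p,r\ge0$, the parallel sum is
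$$p:r=\frac{pr}{p+r}=\min_{0\le s\le1}\{s^2p+(1-s)^2r\},\qquad 0:0=0.$$

**Lemma 7.** *We have $BR\le X+o(1)$ and $B(P:R)\le(X:Y)+o(1)$.*

*Proof.* Fix $x$ and let $q_\zeta(f)=\langle f,A_\zeta f\rangle$. Then
$$(q_a-q_0)(f)=n\mathbb E[Pf^2],\qquad(q_0-q_b)(f)=n\mathbb E[Rf^2].$$
By (3), the minimum of $q_\zeta$ subject to $f(x)=1$ is $1/D_\zeta(x)+o(1)$. The minimizer for $\zeta=0$ is $\ell=\ell_x$. Thus
$$BR(x)=q_0(\ell)-q_b(\ell)\le X(x)+o(1).$$

Let $h$ be the minimizer for $\zeta=a$, and let $s\in[0,1]$. Split $\ell=sh+(\ell-sh)$ and use the pointwise inequality $(P:R)(u+v)^2\le Pu^2+Rv^2$. This gives
$$B(P:R)(x)\le s^2(q_a-q_0)(h)+(q_0-q_b)(\ell-sh).$$
Since $A_0\ell$ is a multiple of $\phi$ and $h(x)=\ell(x)$, we have $\langle h,A_0\ell\rangle=q_0(\ell)$. Therefore
$$q_0(\ell-sh)=(1-2s)q_0(\ell)+s^2q_0(h),$$
and the terms in $q_0(h)$ cancel. The function $\ell-sh$ takes the value $1-s$ at $x$, so at $x$,
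$$B(P:R)\le\frac{s^2}L+\frac{1-2s}\Delta-\frac{(1-s)^2}U+o(1)=s^2Y+(1-s)^2X+o(1).$$
Minimize over $s$. ∎

### 4.2 Proof of the upper bounds

**Part (a).** Let $v$ be a unit top eigenvector of $\mathbb E[\phi\otimes\phi]$. Since $x_i$ is independent of $S_i$ and $\|f_{S_i}\|\le\|f_S\|$,
$$\mathbb Ef_{S_i}(x_i)^2\le\mathbb E\big[\langle v,\phi_i\rangle^2\|f_{S_i}\|^2\big]\le\mathbb E\big[\langle v,\phi_i\rangle^2\|f_S\|^2\big].$$
Average over $i$, using $\sum_i\langle v,\phi_i\rangle^2\le\lambda_{\max}(\mathbf K)$ and $\|f_S\|^2\le\|\mathbf y\|^2/\lambda_{\min}(\mathbf K)$. We get $\mathbb Ef_{S_i}(x_i)^2\le\frac1n\mathbb E[\mathrm{cond}(\mathbf K)\|\mathbf y\|^2]$. The same quantity bounds $\mathbb Ey^2$, and $\beta_n\le2\mathbb Ey^2+2\mathbb Ef_{S_i}(x_i)^2$. ∎

For (b) and (c), apply Lemma 4 and choose $a<a_0$ and $b>b_0$ with $b/a=c'$. The conditioning changes $\mathbb Ey^2$ by $o(1)$, and rescaling the kernel leaves $\kappa\|f\|^2$ unchanged. It is enough to bound $\mathcal R$ with $c'$ in place of $c$, and then let $c'\downarrow c$.

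**Part (b).** Rescale so that $b=1$ and $a=t<1$, and write $\Gamma=\Gamma(c')=(1+t)^2/(4t)$. For $r,p\ge0$ let
$$G(r,p)=(1-t^2)r+(1+t)^2(p:r)=p+r-\frac{(p-tr)^2}{p+r},\qquad G(0,0)=0.$$
The first expression shows that $G$ is nondecreasing and superadditive, because $p:r$ is a minimum of nonnegative linear forms. We take
$$w=1+\frac{1-t}4\,G(X,Y).$$

*Step 1: $w$ satisfies the hypothesis of Lemma 6.* Put
$$R_0=\frac1U+\frac1{1-U},\qquad P_0=\frac1{U-t}-\frac1U,\qquad\Pi=(U-t)(1-U).$$
Then $R=X+R_0$, and $P\ge Y+P_0$ because $L\le U$. Moreover
$$P_0+R_0=\frac{1-t}\Pi,\qquad P_0-tR_0=\frac tU\cdot\frac{1+t-2U}\Pi .$$
Since $t\le U$,
$$G(R_0,P_0)\ge\frac{(1-t)^2-(1+t-2U)^2}{(1-t)\Pi}=\frac4{1-t}.$$
Superadditivity gives $w\le\frac{1-t}4G(R,P)$. By Lemma 7 and the first expression for $G$,
$$Bw\le\tfrac{1-t}4G(X,Y)+o(1)=w-1+o(1).$$

*Step 2: a pointwise inequality.* We claim that
$$\Gamma\Big(1-\frac t\Delta\Big)^2\le(\Gamma-w)\Big(1+\frac{2t}{1-U}\Big). \tag{5}$$
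Put
$$Y'=\frac1t-\frac1\Delta\ge Y,\qquad\sigma=X+Y'=\frac1t-\frac1U,\qquad\nu=\frac1U-1,\qquad Z=Y'-tX.$$
Both $\sigma$ and $\nu$ are positive. We have $\Gamma-1=\frac{1-t}4(\sigma+\nu)$ and $G(X,Y)\le G(X,Y')=\sigma-Z^2/\sigma$. Hence
$$\Gamma-w\ge\frac{1-t}4\Big(\nu+\frac{Z^2}\sigma\Big).$$
Expanding shows $(1+t)(1-t/\Delta)=t(Z+t\sigma)$. By Cauchy–Schwarz,
$$\Gamma\Big(1-\frac t\Delta\Big)^2=\frac t4(Z+t\sigma)^2\le\frac14\Big(\frac{Z^2}\sigma+\nu\Big)\Big(t\sigma+\frac{t(t\sigma)^2}\nu\Big).$$
Since $t\sigma\le1-t$ and $\nu\ge1-U$, the last factor is at most $(1-t)\big(1+\frac t{1-U}\big)$. This proves (5).

*Step 3: conclusion.* Write $p=\bar f(x)$ and $r=y-p$. The first order condition in (4) gives $\|\bar f\|^2/n=\mathbb E[rp/\Delta]$. Positivity of $A_b$ gives $\|\bar f\|^2/n\ge\mathbb E[p^2/(1-U)]$. Thus
$$\mathbb E\Big[\frac{p^2}{1-U}-\frac{rp}\Delta\Big]\le0.$$
Adding $2t\Gamma$ times this quantity to $\Gamma\,\mathbb E(r+p)^2-\mathbb E[wr^2]$, we obtain
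$$\Gamma\,\mathbb Ey^2-\mathbb E[wr^2]\ge\mathbb E\Big[(\Gamma-w)r^2+2\Gamma\Big(1-\frac t\Delta\Big)rp+\Gamma\Big(1+\frac{2t}{1-U}\Big)p^2\Big].$$
By (5) the quadratic form in $(r,p)$ is nonnegative. Lemma 6 now gives $\mathcal R\le\Gamma\,\mathbb Ey^2+o(1)$. ∎

**Part (c).** Here $L,\Delta,U$ are constants, and $P:R$ is bounded away from zero. Lemma 7 gives $B1\le\chi+o(1)$, where $\chi=(X:Y)/(P:R)$.

Put $u=U-\Delta$ and $v=\Delta-L$. If $u+v=0$ then $\chi=0$. Otherwise
$$X:Y=\frac{uv}{\Delta^2(u+v)},\qquad P:R=\frac{(a+v)(b-u)}{\Delta^2(b-a-u-v)},$$
and so
$$1-\chi=\frac1{u+v}\Big(\frac{au}{a+v}+\frac{bv}{b-u}\Big)\ge\frac{(\sqrt a\,u+\sqrt b\,v)^2}{(u+v)(au+bv)}\ge\frac{4\sqrt{ab}}{(\sqrt a+\sqrt b)^2}.$$
The first inequality is Cauchy–Schwarz, using $u(a+v)+v(b-u)=au+bv$. The second is the AM–GM inequality applied to
$$(au+bv)+\sqrt{ab}\,(u+v)=(\sqrt a+\sqrt b)(\sqrt a\,u+\sqrt b\,v).$$
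In either case,
$$B1\le1-1/\Gamma(\sqrt{c'})+o(1). \tag{6}$$
Lemma 6 therefore applies to the constant $w=\Gamma(\sqrt{c'})$, and $\mathcal R\le w\,I[\bar f]+o(1)$. Finally, $\bar f$ minimizes $I[f]+\Delta\|f\|^2/n$ and $\Delta\le\kappa$, so $I[\bar f]$ is at most the infimum in (c). ∎

### 4.3 Proof of Lemma 5

Regularity implies $\mathbb P(S\in\mathcal G)\to1$, and $a_0\le\|\phi\|^2\le b_0$ for every $x$.

*Step 1: second and fourth moments.* For a unit vector $u$, let $W=\sum_j\langle u,\phi_j\rangle^2$. On $\mathcal G$ we have $W\le b_0$. Also $\operatorname{Var}W\le b_0\mathbb EW$, so Chebyshev's inequality forces $\mathbb EW=O(1)$, uniformly in $u$. Thus $\|T\|=O(1)$.

For each $\varepsilon>0$,
$$\sup_{\|u\|=1}n\,\mathbb P(\langle u,\phi\rangle^2>\varepsilon)\to0.$$
Otherwise, along a subsequence, the number of terms of $W$ exceeding $\varepsilon$ would dominate a $\mathrm{Binomial}(n,p/n)$ variable for some fixed $p>0$. That variable exceeds $b_0/\varepsilon$ with probability bounded away from zero, contradicting $\mathbb P(S\in\mathcal G)\to1$.

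Since $n\mathbb E\langle u,\phi\rangle^4\le\varepsilon\|T\|+b_0^2\,n\mathbb P(\langle u,\phi\rangle^2>\varepsilon)$, it follows that
$$\eta:=\sup_{\|u\|=1}n\,\mathbb E\langle u,\phi\rangle^4\to0.$$

*Step 2: definition of $D_\zeta$.* For a sample in $\mathcal G$, of any size, put
$$Q_S=\mathrm{Id}-\sum_{j,l}\big((\mathbf K-\zeta)^{-1}\big)_{jl}\,\phi_j\otimes\phi_l,$$
and put $Q_S=0$ otherwise. Let $C=\sum_{j<n}\phi_j\otimes\phi_j$. If $S'\in\mathcal G$, then $Q_{S'}=g(C)$, where $g(0)=1$ and $g(s)=\zeta/(\zeta-s)$ on $[a_0,b_0]$. In particular these operators are uniformly bounded.

Let $D_\zeta(x)$ be the point of $[a_0,b_0]$ nearest to $\langle\phi,(\mathbb EQ_{S'})\phi\rangle$. On the window, $g$ is negative for $\zeta=a$, zero for $\zeta=0$, and at least $1$ for $\zeta=b$. This gives the stated inequalities for $D_a,D_0,D_b$. The definition involves only $K$ and the distribution of $x$, so $D_\zeta$ is constant in the homogeneous case.

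*Step 3: concentration.* Fix $\lambda>0$ and a unit vector $u$. By the Sherman–Morrison formula, deleting $\phi_j$ changes $\langle u,(\mathrm{Id}+C/\lambda)^{-1}u\rangle$ by at most $\langle u',\phi_j\rangle^2/\lambda$. Here $\|u'\|\le1$ and $u'$ is independent of $\phi_j$. The Efron–Stein inequality bounds the variance by $\eta/\lambda^2$.

The functions $s\mapsto(1+s/\lambda)^{-1}$ span a dense subspace of the continuous functions on $[0,b_0]$, by partial fractions and the Stone–Weierstrass theorem. Approximating a continuous extension of $g$, and using $\mathbb P(S'\notin\mathcal G)\to0$, we obtain
$$\sup_{\|u\|=1}\operatorname{Var}\langle u,Q_{S'}u\rangle\to0.$$

If $S\in\mathcal G$, the number $d$ in (1) equals $\langle\phi_n,Q_{S'}\phi_n\rangle-\zeta$. Its reciprocal is a diagonal entry of $(\mathbf K-\zeta)^{-1}$, so $d+\zeta\in[a_0,b_0]$. Let $\xi=1/d$ if $S\in\mathcal G$ and $\xi=0$ otherwise, and let
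$$e=\xi-\frac1{D_\zeta(x_n)-\zeta}.$$
The variance bound and regularity give
$$\sup_x\mathbb E[e^2\mid x_n=x]\to0,\qquad\langle\phi,(\mathbb EQ_{S'})\phi\rangle=D_\zeta(x)+o(1). \tag{7}$$

*Step 4: proof of (3).* For unit vectors $u,v$, exchangeability and (1) give
$$\mathbb E\big\langle v,(1_{\mathcal G}(S)\mathrm{Id}-Q_S)u\big\rangle=n\,\mathbb E\big[\xi\,\langle v,\phi_n\rangle\langle\phi_n,Q_{S'}u\rangle\big].$$
By (7), replacing $\xi$ with $1/(D_\zeta(x_n)-\zeta)$ costs at most
$$\big(n\mathbb E[e^2\langle v,\phi_n\rangle^2]\big)^{1/2}\big(n\mathbb E\langle\phi_n,Q_{S'}u\rangle^2\big)^{1/2}=o(1).$$
Thus $\mathrm{Id}-\mathbb EQ_S=(A_\zeta-\mathrm{Id})\,\mathbb EQ_{S'}+o(1)$ in operator norm.

For $S\in\mathcal G$ we have $Q_S=Q_{S'}-\xi\,(Q_{S'}\phi_n)\otimes(Q_{S'}\phi_n)$. Since $\|\mathbb E[\phi\otimes\phi]\|=O(1/n)$, this gives $\mathbb EQ_S-\mathbb EQ_{S'}=o(1)$. Hence
$$A_\zeta\,\mathbb EQ_{S'}=\mathrm{Id}+o(1).$$
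The self-adjoint operator $A_\zeta$ is therefore surjective and so invertible, with $A_\zeta^{-1}=\mathbb EQ_{S'}+o(1)$. With (7), this proves (3).

Positivity is clear for $\zeta<a_0$. For $\zeta>b_0$ it follows from $Q_{S'}\succeq\mathrm{Id}$ on $\mathcal G$.

*Step 5: proof of (4).* Take $\zeta=0$. In this step, set $f_S$ and $f_{S'}$ to zero when their samples are not in $\mathcal G$. Let $h=\mathbb Ef_{S'}$ and $r=y_n-f_{S'}(x_n)$. We have $\mathbb E\|f_{S'}\|^2=O(n)$, and therefore $\mathbb Er^2=O(1)$.

By (1), the last coefficient of $f_S$ is $\xi r$. Exchangeability, (7) and Cauchy–Schwarz give
$$\mathbb Ef_S=n\mathbb E[\xi r\phi_n]=n\,\mathbb E\frac{(y-h(x))\phi}{D_0(x)}+o(\sqrt n),$$
$$\frac1n\mathbb E\|f_S\|^2=\mathbb E[\xi ry_n]=\mathbb E\frac{y(y-h(x))}{D_0(x)}+o(1).$$

For $S\in\mathcal G$ we have $f_S-f_{S'}=\xi rQ_{S'}\phi_n$. Also $\mathbb E[\|f_{S'}\|1_{S\notin\mathcal G}]=o(\sqrt n)$. So $\mathbb Ef_S=h+o(\sqrt n)$, and the first identity becomes
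$$A_0h=n\mathbb E[y\phi/D_0]+o(\sqrt n).$$
The minimizer in (4) solves $A_0\bar f=n\mathbb E[y\phi/D_0]$. Hence $\|h-\bar f\|=o(\sqrt n)$ and $\mathbb E(h(x)-\bar f(x))^2=o(1)$. The minimum in (4) equals $\mathbb E[y(y-\bar f(x))/D_0]$, so the second identity proves (4). ∎

### 4.4 Proof of Lemma 6

We perturb the norm by a small multiple of the risk and apply Lemma 5 again. For a bounded weight $g\ge0$ on $\mathcal X$, define
$$\Psi[g](x)=\min_{f(x)=1}\big\{\|f\|^2+n\mathbb E[gf^2]\big\},\qquad\Lambda[g]=\min_f\Big\{\frac{\|f\|^2}n+\mathbb E[g\,(y-f)^2]\Big\}.$$
Both are nondecreasing and concave in $g$. Also $\Psi[0]\ge1/b_0$ and $\Lambda[0]=0$. With $g_0=1/\Delta$, equation (3) says $\Psi[g_0]=g_0+o(1)$.

Fix a small $\varepsilon>0$, with $\varepsilon\|T\|\le1/2$. Below, $o(1)$ refers to $n\to\infty$ at fixed $\varepsilon$, and the constants in $O(\varepsilon^2)$ do not depend on $n$ or $x$.

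Let $J(f)=\|f\|^2/n-\varepsilon I[f]$ and $H=\mathrm{Id}-\varepsilon T$. Completing the square,
$$J(f)=\tfrac1n\|H^{1/2}(f-f_\varepsilon)\|^2+J(f_\varepsilon),\qquad f_\varepsilon=-\varepsilon nH^{-1}\mathbb E[y\phi],$$
where $\|f_\varepsilon\|=O(\sqrt n)$ and $J(f_\varepsilon)=O(1)$. Minimizing $J$ over interpolants is thus minimum norm interpolation with features $H^{-1/2}\phi$ and outputs $y-f_\varepsilon(x)$.

That problem is regular, with the same $\mathcal G$ and window $[a_0,2b_0]$, and its outputs have bounded second moment. Let $\Delta_\varepsilon$ be its function $D_0$, and put $g_\varepsilon=1/\Delta_\varepsilon-\varepsilon>0$. In the original variables, (3) and (4) read
$$\Psi[g_\varepsilon]=g_\varepsilon+\varepsilon+o(1),\qquad\mathbb E\Big[1_{\mathcal G}(S)\min_{f\text{ interpolates }S}J(f)\Big]=\Lambda[g_\varepsilon]+o(1).$$
Since $f_S$ is one of the interpolants, (4) for the original problem gives
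$$\varepsilon\mathcal R\le\Lambda[g_0]-\Lambda[g_\varepsilon]+o(1). \tag{8}$$

We compare $g_\varepsilon$ with $\hat g=g_0-\varepsilon w$, which is bounded away from zero for small $\varepsilon$. Expanding the inverse of $A_0-\varepsilon n\mathbb E[w\,\phi\otimes\phi]$ in a Neumann series gives
$$\Psi[\hat g]=\Psi[g_0]-\varepsilon Bw+O(\varepsilon^2),\qquad\Lambda[\hat g]=\Lambda[g_0]-\varepsilon\,\mathbb E[w(y-\bar f)^2]+O(\varepsilon^2).$$
The hypothesis on $w$ yields $\Psi[\hat g]\ge\hat g+\varepsilon-O(\varepsilon^2)-o(1)$.

Let $s=\min\{1,\inf_xg_\varepsilon/\hat g\}$. Monotonicity and concavity give $\Psi[g_\varepsilon]\ge s\Psi[\hat g]+(1-s)/b_0$. Therefore
$$g_\varepsilon-s\hat g\ge(1-s)(1/b_0-\varepsilon)-O(\varepsilon^2)-o(1).$$
If $s<1$, the infimum of the left side is zero. So in all cases $1-s\le O(\varepsilon^2)+o(1)$, and
$$\Lambda[g_\varepsilon]\ge s\Lambda[\hat g]\ge\Lambda[g_0]-\varepsilon\,\mathbb E[w(y-\bar f)^2]-O(\varepsilon^2)-o(1).$$
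Insert this in (8) and divide by $\varepsilon$. Let $n\to\infty$, and then $\varepsilon\to0$. ∎

### 4.5 Proof of the lower bounds

Both examples use the linear kernel. We need two standard facts about an $N\times d$ matrix $\mathbf Z$ whose rows are independent and uniform on the unit sphere.

**(F1)** Suppose $N/d$ is bounded, and fix $\varepsilon>0$. Outside an event of probability exponentially small in $d$, all $\min(N,d)$ singular values lie within $\varepsilon$ of $\big[\,|1-\sqrt{N/d}|,\,1+\sqrt{N/d}\,\big]$. This is the Gaussian bound of Davidson and Szarek (2001, Theorem II.13), after normalizing the rows.

**(F2)** If $N/d$ stays below a constant less than $1$, then $\mathbb E\,\lambda_{\min}(\mathbf Z\mathbf Z^\top)^{-4}=O(N^4)$ as $d\to\infty$. Indeed, $\lambda_{\min}^{-1}$ is at most the trace of the inverse. Each diagonal entry of the inverse is the reciprocal of a $\mathrm{Beta}(\frac{d-N+1}2,\frac{N-1}2)$ variable, and so has bounded fourth moment.

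**The constant $\Gamma(c)$.** Fix $1<c_0<c$ and a small $p>0$. Put
$$s^2=\frac{2c_0}{1+c_0},\qquad\delta=\frac{1+c_0}2,\qquad\tau=\frac{(c_0-1)^2}{2(1+c_0)},\qquad k=\lceil\sqrt p\,n\rceil .$$
Let $u$ and $v$ be independent uniform unit vectors in $\mathbb R^k$ and $\mathbb R^{n^2}$. Draw
$$(x,y)=\begin{cases}\big((su,\ v/n),\ 1\big)&\text{with probability }p,\\[2pt] \big((\sqrt{\tau k/n}\,u,\ \sqrt\delta\,v),\ 0\big)&\text{with probability }1-p.\end{cases}$$

Order the sample by type. Outside an exponentially unlikely event, there are between $pn/2$ and $2pn$ points of the first type. By (F1) and polar decomposition, outside another such event the data matrix is within $O(p^{1/4})$ in operator norm of
$$\begin{pmatrix}sO_1&0\\ \sqrt\tau\,O_2&\sqrt\delta\,O_3\end{pmatrix},$$
where $O_1,O_3$ have orthonormal rows and $O_2$ has orthonormal columns.

Since $O_2O_1^\top$ is an isometry into the range of $O_2$, the corresponding Gram matrix has eigenvalues $\delta$, $\tau+\delta$, and those of
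$$\begin{pmatrix}s^2&s\sqrt\tau\\ s\sqrt\tau&\tau+\delta\end{pmatrix}.$$
This matrix has trace $1+c_0$ and determinant $c_0$, so its eigenvalues are $1$ and $c_0$. Both $\delta$ and $\tau+\delta$ lie between them. For small $p$, the event $\mathrm{cond}(\mathbf K)>c$ is therefore exponentially unlikely. By (F2) applied to the vectors $v$, $\mathbb E\,\mathrm{cond}(\mathbf K)^4$ grows at most polynomially. Cauchy–Schwarz gives (H).

We have $\mathbb Ey^2=p$ and $\mathbb E[yx]=0$, so $I[f]=p+\langle f,\Sigma f\rangle$, where
$$\Sigma=\mathbb E[xx^\top]\succeq(1-p)\,\mathrm{diag}\Big(\frac\tau n\mathrm{Id},\ \frac\delta{n^2}\mathrm{Id}\Big).$$
Let $m=\sum_{j\ne i}y_jx_j$. Any $\hat f$ interpolating $S_i$ has $\langle\hat f,m\rangle=\sum_{j\ne i}y_j^2$. By Cauchy–Schwarz,
$$(n-1)^2p^2\le\mathbb E\langle\hat f,\Sigma\hat f\rangle\;\mathbb E\langle m,\Sigma^{-1}m\rangle\le\mathbb E\langle\hat f,\Sigma\hat f\rangle\;\frac{(n-1)p}{1-p}\Big(\frac{ns^2}\tau+\frac1\delta\Big).$$
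Since $\tau/s^2=\Gamma(c_0)-1$,
$$\liminf\beta_n(\hat f)\ge\big(1+(1-p)(\Gamma(c_0)-1)\big)\,\mathbb Ey^2.$$
Take $c_0$ close to $c$, and then $p$ small.

**The constant $\Gamma(\sqrt c)$.** Let $\rho=(\sqrt c-1)/(\sqrt c+1)$ and $d=\lceil n/\rho^2\rceil$. Take $x$ uniform on the unit sphere of $\mathbb R^d$, and let $y$ be an independent random sign. Since $(1+\rho)^2/(1-\rho)^2=c$, facts (F1) and (F2) give (H).

Here $I[f]=1+\|f\|^2/d$. Any interpolant of $n-1$ points satisfies
$$\mathbb E\|\hat f\|^2\ge\mathbb E\operatorname{tr}(\mathbf K')^{-1}\ge\frac{(n-1)d}{d-n+2},$$
by Jensen's inequality and the Beta law in (F2). Thus $\liminf\beta_n(\hat f)\ge1/(1-\rho^2)=\Gamma(\sqrt c)$. This completes the proof of Theorem 2. ∎

## 5 Remarks and Related Work

The bound of Rangamani et al. (2020) contains the term $\mathbb E[\mathrm{cond}(\mathbf K)^3\|\mathbf y\|^2/\lambda_{\min}(\mathbf K)]$, and $\lambda_{\min}(\mathbf K)\le\sup_xK(x,x)$. Part (a) improves on it at every sample size, up to the constant. The competing solutions in their kernel theorem differ by coefficient vectors in the null space of $\mathbf K$, and so agree as functions. Part (d) allows every interpolating element of $\mathcal H$, even one chosen with knowledge of $\mu$.

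The closest later results use the condition number of the kernel matrix after $k$ leading features are removed. For sub-Gaussian features, Theorem 1 of Tsigler and Bartlett (2020) has its second power in the variance and its fourth power in the bias. Theorem 2 of Barzilai and Shamir (2023) covers general kernels, with the second and third powers of a coefficient that dominates this condition number. Those results are non-asymptotic and also use effective ranks, so they can be more informative for a particular problem. Theorem 2 and Corollary 3 identify what the condition number alone guarantees: the first power in general and the square root under symmetry, with exact constants.

Liang and Recht (2023) bound the risk by $\mathbb E[\max_i\mathbf K_{ii}\,\|f_S\|^2]/n$. This is also at most linear in the condition number, but it applies to an average of interpolants or to the best sample size up to $n$. Part (a) applies at the given sample size.

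The constant $\Gamma$ comes from Kantorovich's inequality. For outputs that are pure homoscedastic noise, that inequality gives the upper bound in (b) directly. Remark 1 shows that no argument on a fixed matrix can give it for general outputs. The second example in Section 4.5 is the familiar isotropic model (Hastie et al., 2022). Part (c) shows that this model is the worst homogeneous problem with its condition number. The factor $1/(1-B1)$ bounded in (6) is asymptotically the overfitting coefficient that Zhou et al. (2023) study under a Gaussian ansatz.

Several of our tools have precedents. Lemma 5 uses the standard leave-one-out method of random matrix theory. A point-dependent equation of the form (3) appears in Niu et al. (2025) for oversampled random sampling matrices. Misiakiewicz and Saeed (2024) prove deterministic equivalents for kernel regression under concentration assumptions on the features. Here the needed concentration follows from (H). Recovering the risk by perturbing a resolvent is also a standard device, used for example by Hastie et al. Tsigler and Bartlett deduce a deterministic spectral window from a condition number bound, up to constants and for sub-Gaussian features. Lemma 4 does this in general with no asymptotic loss.

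## 6 Conclusions

For large samples with condition number $c$, the worst-case leave-one-out error of minimum norm interpolation, relative to the mean square output, is $c^2$ for arbitrary data, $\Gamma(c)$ for independent data, and $\Gamma(\sqrt c)$ for independent data with a transitive symmetry. In the last two cases no other interpolating solution has a better worst case. The exact constants are asymptotic and assume (H), and we have not estimated the rate of convergence. The linear bound holds at every sample size.

## A Reduction to Regular Sequences

We prove Lemma 4.

**A deterministic window.** Choose $c<c_1<c'$. Let $N$ be an independent Poisson variable with mean $n-n^{2/3}$. Form a sample of size $N$ by deleting uniformly chosen points from $S$, or by adding independent points if $N>n$. This sample is a Poisson process. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of its kernel matrix, with $\lambda_-=\infty$ and $\lambda_+=0$ if it is empty.

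With probability tending to one, $0\le n-N\le2n^{2/3}$. By (H) and interlacing, there are positive $\delta\to0$ with
$$\mathbb P(0<\lambda_-\le\lambda_+\le c_1\lambda_-)\ge1-\delta .$$
Choose $t\in(0,\infty)$ with $\mathbb P(\lambda_-<t)\le\sqrt\delta\le\mathbb P(\lambda_-\le t)$.

The events $\{\lambda_-\le t\}$ and $\{\lambda_+>c_1t\}$ are both preserved by adding points. The Harris–FKG inequality says that such events of a Poisson process are nonnegatively correlated (Last and Penrose, 2017, Theorem 20.4). The product of their probabilities is therefore at most $\delta$, so $\mathbb P(\lambda_+>c_1t)\le\sqrt\delta$. Thus $[\lambda_-,\lambda_+]\subset[t,c_1t]$ with probability tending to one.

Deleting $o(n)$ uniformly chosen coordinates removes expected squared mass $o(1)$ from a unit eigenvector of $\mathbf K$. By Rayleigh quotients and interlacing, the extreme eigenvalues of $\mathbf K$ differ from $\lambda_\pm$ by $o_{\mathbb P}(\|\mathbf K\|)$. By (H), this is $o_{\mathbb P}(\lambda_{\min}(\mathbf K))$.

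Divide the kernel by $t$, and fix $a_0<1$ and $b_0>c_1$ with $b_0/a_0<c'$. Let $\mathcal G$ consist of all tuples with spectrum in $[a_0,b_0]$. It is closed under deletion by interlacing, and $\pi:=\mathbb P(S\notin\mathcal G)\to0$.

**Uniformity in $x$.** Let $h(x)=\mathbb P((x_1,\dots,x_{n-1},x)\notin\mathcal G)$. The variables $h(x_j)-\pi$ are the projections of $1_{S\notin\mathcal G}-\pi$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $n\operatorname{Var}h\le\pi$.

By Chebyshev's inequality, the set $\{h>\pi+\pi^{1/4}\}$ has probability at most $\sqrt\pi/n$. Conditioning on avoiding it changes the law of $S$ by at most $\sqrt\pi$ in total variation. The conditioned sequence, on the remaining inputs, is therefore regular. In the homogeneous case $h\equiv\pi$ and the set is empty.

**Comparison of stabilities.** By (2) and (H), $\mathbb E[1_{S\notin\mathcal G}\mathrm{CV}(S)]\to0$. On $\mathcal G$ the variable $\mathrm{CV}(S)$ is uniformly bounded, so the conditioning changes $\mathbb E[1_{\mathcal G}(S)\mathrm{CV}(S)]$ by $o(1)$. Finally, exchangeability and closure under deletion give
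$$\mathbb E[1_{\mathcal G}(S)\mathrm{CV}(S)]=\mathbb E\big[1_{\mathcal G}(S)(y_n-f_{S'}(x_n))^2\big]\le\mathbb E\big[1_{\mathcal G}(S')I[f_{S'}]\big]. \tag{9}$$
∎

## B Stability of Kernels with Large Eigenvalues

We prove Corollary 3. Fix $c'>c$. By Appendix A, we may rescale so that $\mathbf K^\flat$ has spectrum in $[a_0,b_0]$ with probability tending to one, where $b_0/a_0<c'$. Then $a_0\le\kappa=O(1)$.

Write
$$K^\sharp(x,x')=\frac1n\sum_{j\le k}\tau_j\psi_j(x)\psi_j(x'),$$
with the $\psi_j$ orthonormal in $L^2$. Homogeneity gives $\sum_j\psi_j(x)^2=k$. Let $\mathbf W=(\psi_j(x_i)/\sqrt n)_{ij}$. Then $\mathbf W^\top\mathbf W$ has mean $\mathrm{Id}$ and is a sum of independent positive matrices of norm $k/n$. By the matrix Chernoff inequality (Tropp, 2012), the singular values of $\mathbf W$ lie in $[1/2,2]$ except with probability $2ke^{-\Omega(n/k)}=o(1)$.

Let $\mathcal E$ be the event that this bound and the window for $\mathbf K^\flat$ both hold. The first inequality in (2) gives $\mathrm{CV}(S)=O(\mathrm{cond}(\mathbf K^\flat)^2)$. By (H), the complement of $\mathcal E$ contributes $o(1)$ to $\beta_n$.

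**Capping the eigenvalues.** Fix $\omega>1$, and obtain $K^\omega$ from $K$ by replacing each $\tau_j$ with $\min(\tau_j,\omega)$. This kernel is homogeneous, because each eigenspace of $K^\sharp$ is invariant. On $\mathcal E$ its matrix has spectrum in $[a_0,b_0+4\omega]$, so the sequence is regular.

In any homogeneous regular sequence, $A_0=\mathrm{Id}+T/\Delta$ and $B1$ is constant. Averaging (3) and the definition of $B$ over $x$ gives
$$\frac1n\operatorname{tr}T(T+\Delta)^{-1}=1+o(1),\qquad B1=\frac1n\operatorname{tr}T^2(T+\Delta)^{-2}+o(1).$$
The nonzero eigenvalues of $T$ are those of the integral operator $\mathcal T$ of $nK$ on $L^2$. Passing from $K^\flat$ to $K^\omega$ adds a positive operator of rank $k$. By interlacing, this changes each normalized trace by at most $k/n$ at fixed $\Delta$.

Both traces are uniformly Lipschitz in $\Delta$ on the window, and the first has derivative at most $-a_0/(\|T\|+\Delta)^2$. So the two kernels have the same $\Delta$, and the same $B1$, up to $o(1)$. Hence (6), which holds for $K^\flat$, also holds for $K^\omega$. Lemma 6 and (9) give
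$$\mathbb E[1_{\mathcal E}\mathrm{CV}^\omega(S)]\le\Gamma(\sqrt{c'})\inf_f\Big\{I[f]+\frac\kappa n\|f\|_{K^\omega}^2\Big\}+o(1). \tag{10}$$

**Removing the cap.** Write $\mathbf K=\mathbf K^\flat+\mathbf W\mathbf D\mathbf W^\top$ and $\mathbf K^\omega=\mathbf K^\flat+\mathbf W\mathbf D_\omega\mathbf W^\top$, with $\mathbf D$ and $\mathbf D_\omega$ diagonal. For unit vectors $u,u'$, let $\gamma=(\mathbf K^\omega)^{-1}u$ and $\gamma'=\mathbf K^{-1}u'$.

On $\mathcal E$, the identity $\mathbf W\mathbf D_\omega\mathbf W^\top\gamma=u-\mathbf K^\flat\gamma$ gives $\|\mathbf D_\omega\mathbf W^\top\gamma\|=O(1)$, uniformly in $\omega$. Likewise $\|\mathbf D\mathbf W^\top\gamma'\|=O(1)$. The matrix $\mathbf D-\mathbf D_\omega$ is supported on the indices where $\mathbf D_\omega$ equals $\omega$. Therefore
$$u^\top\big((\mathbf K^\omega)^{-1}-\mathbf K^{-1}\big)u'=\gamma^\top\mathbf W(\mathbf D-\mathbf D_\omega)\mathbf W^\top\gamma'=O(1/\omega).$$
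Both inverses have norm at most $1/a_0$ and diagonal entries at least $1/\kappa$. The residual formula of Section 3 gives $|\mathrm{CV}-\mathrm{CV}^\omega|=O(1/\omega)$ on $\mathcal E$.

Finally, with $m(x)=\mathbb E[y\mid x]$,
$$\inf_f\Big\{I[f]+\frac\kappa n\|f\|^2\Big\}=\mathbb E(y-m(x))^2+\kappa\,\langle m,(\mathcal T+\kappa)^{-1}m\rangle_{L^2}.$$
Repeat the preceding computation with $\mathcal T^\flat+\kappa$ in place of $\mathbf K^\flat$, and the orthonormal $\psi_j$ in place of the columns of $\mathbf W$. It shows that capping changes this infimum by $O(1/\omega)$. In (10), let $n\to\infty$, then $\omega\to\infty$, and then $c'\downarrow c$. ∎
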